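# Nearest neighbor density estimation for singular distributions: the factor k/d

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a non-random bandwidth tending to zero, the kernel density estimator is consistent as a generalized function for every distribution on $R^k$. This paper asks what is estimated when the bandwidth is the distance to the $m$-th nearest of $n$ observations, with $m\ge2$ and $m/n\to0$.

For two classes of distributions, the classical nearest neighbor estimator is shown to converge to the true distribution multiplied by $k/d$, where $d$ is the local dimension. The first class consists of finite mixtures of components with $L\log L$ densities on Lipschitz surfaces of dimensions $1,\dots,k$. The second consists of strongly separated self-similar distributions with non-lattice weights. For any distribution that has a local dimension and satisfies a logarithmic integrability condition, a harmonic average of the estimators over $m$ has this limit, and the estimator itself can have no other when $m_{n+1}/m_n\to1$. If also $m\to\infty$, the estimator has no limit for the Cantor distribution.

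The general results rest on an identity valid for all distributions without mass points. It also shows that the excess mass, accumulated over neighborhood sizes, stays finite exactly when there is a density locally in $L\log L$, and that it then yields the entropy.

## 1 Introduction

Zinde-Walsh (2008) interpreted the kernel estimator as an estimator of the generalized density $f$, the functional $(f,\psi)=\int\psi\,dF$, which exists for any distribution $F$ on $R^k$. In this sense the estimator is always consistent; its limit process is given in Zinde-Walsh (2013, 2017). The examples in the 2008 paper show that near a singularity the appropriate scaling depends on the local dimension. They also show that rescaling by hand is hazardous when components of different dimensions are mixed.

There is a standard way to let the data set the scale at each point. Given a random sample $X_1,\dots,X_n$, let $R(x)$ be the distance from $x$ to its $m$-th nearest observation, and put

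$$\hat f_K(x)=\frac1{nR(x)^k}\sum_{i=1}^nK\Big(\frac{X_i-x}{R(x)}\Big).\tag{1}$$

When $K$ is uniform on the open unit ball, whose volume we denote by $v$, this is, apart from ties, the estimator of Loftsgaarden and Quesenberry (1965):

$$\hat f(x)=\hat f_{m,n}(x)=\frac{m-1}{n\,v\,R(x)^k}.\tag{2}$$

What generalized function does (2) estimate when $F$ has no density? Moore and Yackel (1977) showed, under conditions on the kernel, that pointwise and uniform consistency carry over from non-random to nearest neighbor bandwidths. One would therefore expect the answer to be $f$. Under the conditions given below it is instead

$$\frac kd\,f,\qquad d(y)=\lim_{r\to0}\frac{\log F(B(y,r))}{\log r},\tag{3}$$

where $B(y,r)$ is the closed Euclidean ball. The factor depends on nothing but the two dimensions, and it has the same form for surfaces and for fractals.

*Example 1. In the labor supply example of Zinde-Walsh (2008), an anticipated transfer can put two-earner households on a line of constant total earnings. Suppose that a share $w$ has a bounded density along a segment and that the rest have a bounded density on a square. By Theorem 4, the estimator (2) recovers the second group correctly and counts the first group exactly twice, for any $m\ge2$ with $m/n\to0$. Renormalizing over a bounded neighborhood of the support gives the share $2w/(1+w)$. With the Epanechnikov kernel and $m\to\infty$, the factor is $4/3$ in place of 2.*

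It is well known that (2) has non-integrable tails, but the effect in (3) is a different one. Our test functions have compact support, and the excess mass collapses onto the singular set.

The existing theory of (1) and (2) as estimators on $R^k$ assumes a density; see Mack and Rosenblatt (1979), Biau et al. (2011), Biau and Devroye (2015), and the $L_1$ and uniform rates of Zhao and Lai (2022). Kernel statistics under singular distributions have been studied with bandwidths that do not vary with location (Frigyesi and Hössjer, 1998; Kankanala and Zinde-Walsh, 2024; see also Schafgans and Zinde-Walsh, 2026, for regression). On fractals and manifolds, nearest neighbor distances from points *of the support* are used to estimate dimension and entropy (Cutler and Dawson, 1989; Levina and Bickel, 2005; Penrose and Yukich, 2013). The integral of $\hat f$ depends instead on points *off* the singular set, and its limit does not appear to have been determined before.

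The closest results in method come from fractal geometry. Logarithmic averaging is used there to define densities of fractal measures (Bedford and Fisher, 1992), and Zähle (2001) relates such averages to truncated energy integrals. Renewal theory gives a lattice and non-lattice alternative for the volumes of neighborhoods of self-similar sets (Lalley, 1988; Gatzouras, 2000). We borrow these devices. The constants in those problems depend on the detailed geometry of the set, whereas the constant in (3) does not.

Section 2 studies the population version of (2) and derives the identity behind (3). Section 3 passes to the estimator. Section 4 establishes existence of the limit for surfaces and self-similar distributions, and its failure for the Cantor distribution. Conclusions are in Section 5, proofs in Appendix A, and the standard results that the proofs use in Appendix B.

## 2 The nearest neighbor functional as a generalized function

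### 2.1 Definitions

Let $D$ be the space of continuously differentiable functions with compact support in $R^k$. We write $g_p\Rightarrow g$ if $(g_p,\psi)\to(g,\psi)$ for every $\psi\in D$. For random $\hat g$, we say that $\hat g\Rightarrow g$ *in mean* if $E|(\hat g-g,\psi)|\to0$ for every $\psi\in D$. For a function $c$, the product $cf$ is the functional $\psi\mapsto\int c\psi\,dF$.

If $m$ observations fall on a point $y$, then $R(x)\le|x-y|$ and $\hat f$ is not integrable near $y$. This agrees with (3) at $d=0$. **From now on $F$ has no mass points.**

For $0<p<1$ define

$$r_p(x)=\min\{r:F(B(x,r))\ge p\},\qquad f_p(x)=\frac p{v\,r_p(x)^k},\qquad \ell_p(x)=\log^+\frac1{v\,r_p(x)^k}.$$

The radius $r_p(x)$ is positive and 1-Lipschitz in $x$. As a function of $p$ it is the quantile function of $|X_1-x|$. The continuous function $f_p$ is the population version of (2), with $p$ in the role of $m/n$.

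### 2.2 The limit and the local dimension

Let $\overline d(y)$ be the upper limit of the ratio that defines $d(y)$ in (3). For $F$-almost every $y$ it is at most $k$ (Appendix B).

**Assumption A (local dimension).**

*(a). The limit $d(y)$ exists for $F$-almost every $y$.*

*(b). For some $\alpha>0$ the function $\Lambda(y)=\int_0^1 I\{F(B(y,s))>s^\alpha\}\,ds/s$ is $F$-integrable on bounded sets.*

The dimension may vary with $y$. Part (b) holds with $\alpha=\beta/2$ whenever $F(B(y,s))\le G(y)s^\beta$ for some $\beta>0$ and $\log^+G$ is $F$-integrable on bounded sets. In particular it holds if $E|X_1-X_2|^{-\beta}<\infty$.

**Theorem 1** *(a) For every $\psi\in D$,*

$$(f_p,\psi)+\int_p^1(f_q,\psi)\frac{dq}q=\int\psi\,\ell_p\,dF+O(1),\tag{4}$$

*where the bound on the remainder depends only on $\psi$ and $k$.*

*(b) If $f_p\Rightarrow g$ as $p\to0$, then $(g,\psi)\ge\int\psi\,(k/\overline d)\,dF$ for all non-negative $\psi\in D$. In particular, $g=f$ requires $\overline d=k$ almost everywhere.*

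*(c) Under Assumption A, $d\ge\alpha$ almost everywhere and, as $p\to0$,*

$$\frac1{\log(1/p)}\int_p^1f_q\,\frac{dq}q\Rightarrow\frac kd\,f .$$

*Hence $(k/d)f$ is the only possible limit of $f_p$.*

The proof is in Appendix A.

The ratio arises as follows. The left side of (4) is the potential $\int v^{-1}|x-y|^{-k}dF(y)$, truncated at distance $r_p(x)$ and integrated against $\psi$. Integrating in $x$ first gives approximately $k\,\psi(y)\log(1/r_p(y))$, and $r_p(y)$ behaves like $p^{1/d(y)}$.

*Example 2. Assumption A(b) cannot be omitted, even when a density exists. Let $F$ be spherically symmetric with $F(B(0,r))=1/\log(1/r)$ for $r\le1/e$. Then $d=k$ almost everywhere. But $r_p(x)\le|x|+e^{-1/p}$, so $\liminf_{p\to0}\int_{|x|<\varepsilon}f_p\,dx\ge k$ for every $\varepsilon>0$. The conclusion of (c) therefore fails.*

### 2.3 Excess mass and entropy

A singular distribution can have $d=k$, and then (3) shows no distortion. The next term in (4) still detects the singularity. Define the bounded function

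$$\mathcal L\psi(y)=\int\frac{\psi(x)-\psi(y)I\{v|x-y|^k\le1\}}{v|x-y|^k}\,dx .$$

**Theorem 2** *(a) If $F$ has an ordinary density $f$ and $f\log^+f$ is locally integrable, then for every $\psi\in D$*

$$\lim_{p\to0}\int_p^1(f_q-f,\psi)\frac{dq}q=\int\psi f\log f\,dx+\int\mathcal L\psi\,dF.$$

*(b) For every other $F$ without mass points, the limit is $+\infty$ for some non-negative $\psi\in D$.*

The proof is in Appendix A.

Thus, up to a term linear in $F$, the accumulated excess mass is the negative of the entropy weighted by $\psi$.

## 3 Limit of the estimator as a generalized random process

Let $m=m_n$ satisfy $2\le m\le n$ and $m/n\to0$. Call the sequence *regular* if $m_{n+1}/m_n\to1$. Constant sequences are regular, and so are the usual choices $m\sim cn^\gamma$, $0<\gamma<1$.

**Theorem 3** *(a) Let $m$ be regular and $m\to\infty$. For any $F$ without mass points, $(\hat f,\psi)$ converges in distribution for every $\psi\in D$ if and only if $f_p$ has a limit $g$ as $p\to0$. In that case $\hat f\Rightarrow g$ in mean.*

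*(b) Under Assumption A(b), $\hat f-E\hat f\Rightarrow0$ in mean, and $f_p\Rightarrow g$ implies $\hat f\Rightarrow g$ in mean. Here $m$ need not be regular or tend to infinity.*

*(c) Under Assumption A, if $m$ is regular and $(\hat f,\psi)$ converges in distribution for every $\psi\in D$, then the limit is $(k/d)f$. Whether or not $\hat f$ converges, Assumption A implies*

$$\frac1{\log n}\sum_{j=2}^n\frac{\hat f_{j,n}}{j-1}\Rightarrow\frac kd\,f\quad\text{in mean}.\tag{5}$$

The proof is in Appendix A.

Part (a) and Theorem 1(b) give an inconsistency result that does not need Assumption A. If $\overline d<k$ with positive probability, then no regular sequence with $m\to\infty$ and $m/n\to0$ makes $\hat f$ consistent for $f$.

## 4 Existence of the limit for singular distributions

### 4.1 Components of integer dimension

**Assumption B (tangent planes).** *For $F$-almost every $y$ there are a subspace $T_y$ of dimension $d(y)\in\{1,\dots,k\}$ and a number $0<\theta(y)<\infty$ such that:*

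*(a). For every continuous $\varphi$ with compact support, $r^{-d(y)}\int\varphi((x-y)/r)\,dF(x)\to\theta(y)\int_{T_y}\varphi$ as $r\to0$.*

*(b). The function $\Theta(y)=\sup_{0<r\le1}\big|\log\big(F(B(y,r))/r^{d(y)}\big)\big|$ is $F$-integrable on bounded sets.*

This implies Assumption A, with $\alpha=1/2$ and $\Lambda\le2\Theta$.

Appendix B verifies Assumption B for every finite mixture $dF=\sum_jg_j\,d\mu_j$ of the following kind. Each $\mu_j$ is surface (Hausdorff) measure on a bi-Lipschitz image of $[0,1]^{d_j}$ with $1\le d_j\le k$, and each $g_j\ge0$ satisfies $\int g_j\log^+g_j\,d\mu_j<\infty$. The surfaces may intersect, and the $g_j$ need not be continuous or bounded away from zero.

**Theorem 4** *Let Assumption B hold, with $m\ge2$ and $m/n\to0$.*

*(a) $f_p\Rightarrow(k/d)f$, and $\hat f\Rightarrow(k/d)f$ in mean.*

*(b) Let $K$ be bounded and continuous on the open unit ball and zero outside it, and let $m\to\infty$. Then $\hat f_K\Rightarrow c_Kf$ in mean, where*

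$$c_K(y)=\int_{|u|<1}\frac{K(u)}{1-\operatorname{dist}(u,T_y)^2}\,du .$$

The proof is in Appendix A.

If $K\ge0$ and $\int K=1$, then $c_K(y)>1$ wherever $d(y)<k$. Thus every such kernel overcounts the singular components. For $K$ proportional to $(1-|u|^2)^\beta$ with $\beta\ge0$, a beta integral gives $c_K=(k+2\beta)/(d+2\beta)$.

### 4.2 Self-similar distributions

**Assumption C (self-similarity).** *$F=\sum_iw_i\,F\circ S_i^{-1}$ for finitely many, and at least two, similarities $S_i$ with ratios $\rho_i<1$ and weights $w_i>0$ summing to one. With $\mathcal E$ the support of $F$, the sets $S_i\mathcal E$ are disjoint.*

Assumption A then holds with the constant dimension $d=\sum w_i\log w_i\big/\sum w_i\log\rho_i$ (Appendix B). The weights are called *lattice* if all $\log w_i$ are integer multiples of one number.

**Theorem 5** *Let Assumption C hold, with $m\ge2$ and $m/n\to0$.*

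*(a) If the weights are not lattice, then $f_p\Rightarrow(k/d)f$, and $\hat f\Rightarrow(k/d)f$ in mean.*

*(b) If the weights are lattice and $\sum\rho_i<1$, then $f_p$ has no limit. Nor does $\hat f$ have a limit in distribution for any regular $m\to\infty$. The condition $\sum\rho_i<1$ always holds when $k=1$.*

The proof is in Appendix A.

*Example 3. Let $X=2\sum_{i\ge1}3^{-i}\xi_i$ with independent Bernoulli digits $\xi_i$. Fair digits give the Cantor distribution considered by Zinde-Walsh (2008). For regular $m\to\infty$ the estimator has no limit, while the average (5) converges to $(\log3/\log2)f\approx1.585f$. If instead $\Pr(\xi_i=1)=1/3$, the weights are not lattice. The estimator itself then converges to $f/d\approx1.726f$, even with $m=2$.*

## 5 Conclusions

Consistency of the kernel estimator as a generalized function does not survive the change to nearest neighbor bandwidths. Under Assumption A the classical estimator multiplies mass by $k/d$ on logarithmic average. Under Assumption B, or Assumption C with non-lattice weights, it does so without averaging.

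The distortion is also informative. In these last two cases, if $d$ is constant on the support of $\psi$ and $(f,\psi)>0$, then $k\,n^{-1}\sum_i\psi(X_i)/(\hat f,\psi)$ is a consistent estimator of $d$.

A limit process for the fluctuations around $(k/d)f$ is not derived here. The lattice case with $\sum\rho_i\ge1$ or with fixed $m$ also remains open, although Theorem 3(c) identifies the only possible limit for regular $m$.

## 6 Appendix A

Every $\psi\in D$ is a difference of non-negative elements of $D$, so we take $\psi\ge0$. Let $\Omega$ be its support and $\Omega_1$ the set of points within distance 1 of $\Omega$. Write

$$M(q)=(f_q,\psi),\qquad Q(t)=\int_0^tM(e^{-s})\,ds,\qquad H(t)=\int\psi\,\ell_{e^{-t}}\,dF .$$

The function $M(q)/q$ is finite and non-increasing. Constants $C$ do not depend on $p$, $m$ or $n$.

**Proof of Theorem 1.**

(a) Since $q\mapsto r_q(x)$ is the quantile function of $|X_1-x|$,

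$$f_p(x)+\int_p^1f_q(x)\frac{dq}q=\int_0^1\frac{dq}{v\max(r_q(x),r_p(x))^k}=\int\frac{dF(y)}{v\max(|x-y|,r_p(x))^k}.$$

The left side of (4) therefore equals $\int J_p\,dF$, where

$$J_p(y)=\int\frac{\psi(x)\,dx}{v\max(|x-y|,r_p(x))^k}.$$

Fix $y$, and put $\rho=r_p(y)$ and $\tau(z)=r_p(y+\rho z)/\rho$. Then $J_p(y)=J^1+J^2+J^3$, with

$$J^1=\psi(y)\int_{v|x-y|^k\le1}\frac{dx}{v\max(|x-y|,\rho)^k},$$

$$J^2=\int\frac{\psi(x)-\psi(y)I\{v|x-y|^k\le1\}}{v\max(|x-y|,\rho)^k}\,dx,$$

$$J^3=\frac1v\int\psi(y+\rho z)\big[\max(|z|,\tau(z))^{-k}-\max(|z|,1)^{-k}\big]dz .$$

If $v\rho^k\le1$, then $J^1=\psi(y)(1+\ell_p(y))$. Otherwise $\ell_p(y)=0$ and $0\le J^1\le\psi(y)$. The term $J^2$ is bounded uniformly in $y$ and $\rho$, because $\psi$ is Lipschitz and integrable.

For $J^3$, the Lipschitz property of $r_p$ gives $|\tau(z)-1|\le|z|$. Both maxima therefore lie between $\max(|z|,1/2)$ and $|z|+1$. The bracket is then at most $k\max(|z|,1/2)^{-k-1}$ in absolute value, which is integrable. Hence

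$$J_p(y)=\psi(y)\ell_p(y)+e_p(y),\qquad|e_p(y)|\le C(\psi,k).\tag{6}$$

This proves (4).

With $p=e^{-t}$, (4) reads $Q'+Q=H+O(1)$ almost everywhere. Since $Q$ is locally Lipschitz and $Q(0)=0$,

$$Q(t)=\int_0^te^{s-t}H(s)\,ds+O(1).\tag{7}$$

(b) If $a>\overline d(y)$, then $F(B(y,r))\ge r^a$ for small $r$, so $r_p(y)\le p^{1/a}$ for small $p$. Thus $\liminf\ell_p(y)/\log(1/p)\ge k/\overline d(y)$. If $M(p)\to(g,\psi)$, then (4) gives $H(t)/t\to(g,\psi)$. Fatou's lemma gives the inequality.

(c) If $0<a<d(y)$, then in the same way $r_p(y)>p^{1/a}$ for small $p$. Hence $\ell_p/\log(1/p)\to k/d$ almost everywhere. Moreover,

$$\log^+\frac1{r_p(y)}=\int_0^1I\{F(B(y,s))\ge p\}\frac{ds}s\le\frac1\alpha\log\frac1p+\Lambda(y).$$

This gives $d\ge\alpha$ and, by dominated convergence, $H(t)/t\to\int\psi\,(k/d)\,dF$. By (7), $Q(t)/t$ has the same limit. ■

**Proof of Theorem 2.**

By Dini's theorem, $r_p\to0$ uniformly on $\Omega\cap\operatorname{supp}F$. For small $p=e^{-t}$ we therefore have

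$$H(t)-t(f,\psi)=\int\psi\log f_p\,dF.\tag{8}$$

Put $a(y,r)=F(B(y,r))/(vr^k)$. The value $f_p(y)$ lies between the left limit and the value of $a(y,\cdot)$ at $r_p(y)$. By (B2), $f_p$ converges Lebesgue-almost everywhere to the density $f_{ac}$ of the absolutely continuous part. It tends to $+\infty$ almost everywhere with respect to the singular part.

Apply (B1) to $F$ and Lebesgue measure on $\Omega_1$. It shows that $\sup_{r\le1}\log^-a(y,r)$ is always $F$-integrable on $\Omega$. In case (a), so is $\sup_{r\le1}\log^+a(y,r)$.

(a) By dominated convergence, (8) tends to $\int\psi f\log f\,dx$. Also $M(p)\to(f,\psi)$, because $f_p$ is bounded by the Hardy–Littlewood maximal function of $f$, which is locally integrable.

At a Lebesgue point $y$ with $f(y)>0$ we have $\rho\to0$ and $\tau(z)\to1$ for every $z$. Hence $J^3\to0$ and $J^2\to\mathcal L\psi(y)$, so $e_p(y)\to\psi(y)+\mathcal L\psi(y)$. By (6) and (8),

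$$Q(t)-t(f,\psi)=\int\psi\log f_p\,dF+\int e_p\,dF-M(p),$$

and the result follows by bounded convergence.

(b) Choose $\psi\ge0$ that has a positive integral against the singular part, or for which $\int\psi f_{ac}\log^+f_{ac}\,dx=\infty$. By Fatou's lemma, (8) tends to $+\infty$. By (7),

$$Q(t)-t(f,\psi)=\int_0^te^{s-t}\,[H(s)-s(f,\psi)]\,ds+O(1)\to+\infty.\qquad■$$

**Proof of Theorem 3.**

Put $p=p_n=m/n$. For each $x$, the quantile transformation shows that $R(x)$ has the law of $r_V(x)$, where $V$ is Beta$(m,n-m+1)$. Multiplying the density of $V$ at $q$ by $(m-1)/(nq)$ gives the density $b_{m,n}(q)$ of a Beta$(m-1,n-m+1)$ variable $U$. In particular,

$$E(\hat f,\psi)=EM(U).\tag{9}$$

(a) For $c>0$ let $a_c(x)=(m-1)/(nv\,r_{cp}(x)^k)$, so that $(a_c,\psi)=(1-1/m)M(cp)/c$. Monotonicity of $r_q(x)$ in $q$ gives

$$E\big((a_c-\hat f)^+,\psi\big)\le\Pr(V>cp)\,(a_c,\psi)\qquad(c>1),\tag{10}$$

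$$E\big((\hat f-a_c)^+,\psi\big)\le E\big[M(U)I\{U<cp\}\big]\qquad(c<1).\tag{11}$$

As $m\to\infty$, both $V/p$ and $U/p$ tend to 1 in probability.

If $M(q)$ converges as $q\to0$, then $M$ is bounded and both right sides tend to zero. Letting $c\to1$ gives convergence in mean.

Conversely, let $(\hat f,\psi)$ converge in distribution to $G$. Since $p_{n+1}/p_n\to1$ and $M(q)/q$ is monotone, the upper and lower limits of $M(cp_n)$ equal those of $M(q)$ as $q\to0$.

By (10) and Markov's inequality, $(\hat f,\psi)\ge(1-o_p(1))M(cp_n)/c$ for each $c>1$. Hence $G\ge\limsup M$ almost surely, and $M$ is bounded. Now (11) gives $(\hat f,\psi)\le M(cp_n)/c+o_p(1)$ for each $c<1$. Hence $G\le\liminf M$ almost surely, and $M$ converges.

(b) Let $p\le1/2$. Let $I_{x,s}$ indicate that $B(x,s)$ contains at least $m$ observations. Then

$$(\hat f,\psi)=\frac{k(m-1)}{nv}\int_\Omega\int_0^\infty\psi(x)\,I_{x,s}\,s^{-k-1}\,ds\,dx .\tag{12}$$

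Write $q=F(B(x,s))$ and $P_q=EI_{x,s}$. Let $N$ be the binomial count in the ball. Markov's inequality for $N$, $N(N-1)$ and $n-N$ gives

$$P_q\le\min\{1,\;q/p,\;2q^2/p^2\},\qquad1-P_q\le2(1-q).\tag{13}$$

We split the domain of (12) into three parts. The first, where $s>1/2$, contributes at most $Cp$.

The second is where $s\le1/2$ and $q>(2s)^\alpha$. Its expected contribution is at most $C\iint\min(p,q)s^{-k-1}ds\,dx$ over that part. If $y\in B(x,s)$, then $F(B(y,2s))\ge q$. So by Fubini's theorem, over the same part,

$$\iint q\,s^{-k-1}ds\,dx\le v\int_{\Omega_1}\Lambda\,dF<\infty .$$

By dominated convergence the expected contribution tends to zero with $p$.

On the third part, where $s\le1/2$ and $q\le(2s)^\alpha$, we bound the variance. Balls of mass 0 or 1 give constant indicators and can be ignored. For two other balls $B,B'$, of masses $q,q'$, let $\xi_i,\xi'_i$ be the standardized indicators of $X_i\in B$ and $X_i\in B'$. Their correlation is

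$$\kappa=\frac{F(B\cap B')-qq'}{\sqrt{q(1-q)q'(1-q')}} .$$

Expand the corresponding indicators $I,I'$ in the orthonormal products $\xi_T=\prod_{i\in T}\xi_i$ and $\xi'_T$, where $T\subset\{1,\dots,n\}$. We have $E\xi_T\xi'_{T'}=\kappa^{|T|}I\{T=T'\}$. The Cauchy–Schwarz inequality then bounds the correlation of $I$ and $I'$ by $|\kappa|$, as in Witsenhausen (1975). Hence, using (13),

$$|\operatorname{cov}(I,I')|\le\gamma_q\gamma_{q'}\,[F(B\cap B')+qq'],\qquad\gamma_q^2=\frac{P_q(1-P_q)}{q(1-q)}\le\frac4p\min(1,q/p).$$

The variance of the third part is therefore at most $Cp^2\int W^2dF$, where, integrating over that part,

$$W(y)=\iint I\{|x-y|\le s\}\frac{\gamma_q\,ds\,dx}{s^{k+1}}\le\frac C{\sqrt p}\int_0^{1/2}\min\Big(1,\frac{(2s)^\alpha}p\Big)^{1/2}\frac{ds}s\le\frac{C\log(1/p)}{\sqrt p}.$$

This variance is thus $O(p\log^2(1/p))$. Combining the three parts,

$$E|(\hat f_{m,n}-E\hat f_{m,n},\psi)|\le\omega(m/n)\qquad(2\le m\le n/2),\tag{14}$$

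for a function $\omega$ with $\omega(p)\to0$ as $p\to0$.

If $M(q)$ converges, then (9) converges to the same limit, since $M$ is bounded and $EU=(m-1)/n\to0$.

(c) If $m\to\infty$, the first claim follows from (a) and Theorem 1(c). A regular integer sequence that does not tend to infinity is eventually constant. It therefore remains to treat fixed $m$ and to prove (5).

Let $N_j$ count the successes in $j$ trials with success probability $q$. Then $q\,b_{m,n}(q)=(m-1)\Pr(N_{n-1}=m-1)$. Decompose the event $N_{n-1}\ge m-1$ in two ways: by the time of the $(m-1)$-th success, and by the value of $N_{n-1}$. This gives

$$\sum_{j=m}^n\frac{b_{m,j}(q)}{j-1}=\sum_{j=m}^n\frac{b_{j,n}(q)}{j-1}=\frac{\Pr(N_{n-1}\ge m-1)}q=\frac{\Pr(U\le q)}q .$$

Integrating against $M(q)$,

$$\sum_{j=m}^n\frac{E(\hat f_{m,j},\psi)}{j-1}=\sum_{j=m}^n\frac{E(\hat f_{j,n},\psi)}{j-1}=EQ(\log(1/U)).\tag{15}$$

Put $c_0=\int\psi\,(k/d)\,dF$. By Theorem 1(c), $|Q(t)-c_0t|\le\varepsilon t+C_\varepsilon$ for every $\varepsilon>0$. Also $E\log(1/U)=\sum_{j=m-1}^{n-1}1/j$. For fixed $m$, (15) therefore equals $(c_0+o(1))\log n$.

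If $(\hat f_{m,n},\psi)$ converges in distribution, then by (14) the limit is a constant and the means converge to it. The first sum in (15) shows that this constant is $c_0$.

The second sum, with $m=2$, shows that the mean of the average in (5), applied to $\psi$, tends to $c_0$. For small $\delta>0$, the terms with $j\le\delta n$ contribute at most $\sup_{p\le\delta}\omega(p)+o(1)$ to its mean absolute deviation. The other terms contribute $O(1/\log n)$, by (15) with $m=\lfloor\delta n\rfloor+1$. Let $\delta\to0$. ■

**Proof of Theorem 4.**

(a) For $y\ne y'$, the points equidistant from $y$ and $y'$ form a Lebesgue null set. By Fubini's theorem, $|X_1-x|$ has a continuous law for almost every $x$. Hence $M(p)=\int\psi(x)\,d\Gamma_p$, where

$$\Gamma_p(dx,dy)=\frac{I\{x\in\Omega,\ |x-y|<r_p(x)\}}{v\,r_p(x)^k}\,dx\,dF(y).$$

We first show that $\Gamma_p$ concentrates on pairs with $r_p(x)$ of order $p^{1/d(y)}$.

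The part where $r_p(x)\ge1/4$ has mass $O(p)$. For $s<1/4$, let $\Gamma_{p,s}$ be the $y$-marginal of the part where $s\le r_p(x)<2s$. It is carried by points $y\in\Omega_1$ with $F(B(y,4s))\ge p$, and it satisfies

$$\Gamma_{p,s}\le2^kF,\qquad\int F(B(y,s))\,d\Gamma_{p,s}(y)\le\frac p{vs^k}\int F(B(x,3s))\,dx=3^kp.\tag{16}$$

Fix $d$ and take $s=2^jp^{1/d}<1/4$ with integer $j$. Suppose that $j>0$, $d(y)=d$ and $\Theta(y)\le\frac j2\log2$. Then $F(B(y,s))\ge2^{j/2}p$. So (16) gives, for $j>0$,

$$\Gamma_{p,s}\{d(y)=d\}\le3^k2^{-j/2}+2^kF\big(\Omega_1\cap\{\Theta>\tfrac j2\log2\}\big).$$

For $j<-2$, the inequality $F(B(y,4s))\ge p$ forces $\Theta(y)\ge(|j|-2)\log2$. Hence

$$\Gamma_{p,s}\{d(y)=d\}\le2^kF\big(\Omega_1\cap\{\Theta\ge(|j|-2)\log2\}\big).$$

These bounds do not depend on $p$, and they are summable in $j$ by Assumption B(b).

Let $\chi_L$ be continuous with $I_{[1/L,L]}\le\chi_L\le I_{[1/(2L),2L]}$. Put $\varepsilon=p^{1/d(y)}$ and $\tau_p(z)=r_p(y+\varepsilon z)/\varepsilon$. For $K$ as in (b) define

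$$\zeta_{p,L}(y)=\int\psi(y+\varepsilon z)\,\chi_L(\tau_p(z))\,K\big(-z/\tau_p(z)\big)\,\tau_p(z)^{-k}\,dz .\tag{17}$$

For the uniform kernel $K_0$, the bounds above show that

$$\lim_{L\to\infty}\limsup_{p\to0}\Big|M(p)-\int\zeta_{p,L}\,dF\Big|=0.\tag{18}$$

We next find the limit of (17). Let $z_\perp$ be the component of $z$ orthogonal to $T_y$, and let $v_d$ be the volume of the unit ball in $R^d$. By Assumption B(a),

$$p^{-1}F(B(y+\varepsilon z,\varepsilon s))\to\theta v_d\,(s^2-|z_\perp|^2)_+^{d/2}.\tag{19}$$

Hence $\tau_p(z)\to\tau_0(z)=(a^2+|z_\perp|^2)^{1/2}$, where $\theta v_da^d=1$. For fixed $L$, the integrand in (17) is uniformly bounded and vanishes for $|z|>2L$. The set where $|z|=\tau_0(z)$ is null. Therefore

$$\zeta_{p,L}(y)\to\zeta_L(y)=\psi(y)\int\chi_L(\tau_0)\,K(-z/\tau_0)\,\tau_0^{-k}\,dz .$$

The map $u=-z/\tau_0(z)$ is a diffeomorphism from $\{|z|<\tau_0(z)\}$ onto the open unit ball, with inverse $z=-au(1-|u_\perp|^2)^{-1/2}$. Its absolute Jacobian is

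$$\tau_0^{-k}\,(1-z\cdot\nabla\tau_0/\tau_0)=\tau_0^{-k}\,(1-|u_\perp|^2).$$

For $K_0$ and $d<k$,

$$c_{K_0}=\frac{v_d}v\int_{\{w\in R^{k-d}:\,|w|<1\}}(1-|w|^2)^{d/2-1}dw=\frac{v_d}v\,\pi^{(k-d)/2}\,\frac{\Gamma(d/2)}{\Gamma(k/2)}=\frac kd .$$

For $d=k$ we have $c_{K_0}=1$. Since $|K|\le CK_0$, it follows for every $K$ that $\zeta_L\to\psi c_K$ boundedly as $L\to\infty$.

Together with (18), this proves $f_p\Rightarrow(k/d)f$. Theorem 3(b) gives the statement for $\hat f$.

(b) Let $p=m/n$. Define $\hat\zeta_i$ by (17) with $y=X_i$ and with $R$ in place of $r_p$. Put $Z_{K,L}=n^{-1}\sum_i\hat\zeta_i$.

Condition on $X_1=y$. Since $m\to\infty$, Chebyshev's inequality shows that the number of observations in $B(y+\varepsilon z,\varepsilon s)$, divided by $m$, converges in probability to the limit in (19). Hence $R(y+\varepsilon z)/\varepsilon\to\tau_0(z)$ in probability for each $z$.

Bounded convergence gives $E|\hat\zeta_1-\zeta_L(X_1)|\to0$. By exchangeability and the law of large numbers, $Z_{K,L}\to\int\zeta_L\,dF$ in mean. Finally,

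$$|(\hat f_K,\psi)-Z_{K,L}|\le v\sup|K|\,\big[(\hat f,\psi)-Z_{K_0,L}\big].$$

By (a), the expectation of the right side tends to zero as $n\to\infty$ and then $L\to\infty$. ■

**Proof of Theorem 5.**

Let $4\eta$ be the least distance between the sets $S_i\mathcal E$, and let $\mathcal O=\{x:\operatorname{dist}(x,\mathcal E)<\eta\}$. The sets $S_i\mathcal O$ are disjoint and lie in a strictly smaller neighborhood of $\mathcal E$. Comparing volumes gives $\sum\rho_i^k<1$, which proves the last sentence of the theorem.

Choose $p_0=e^{-t_0}<\min w_i$ so that $r_{p_0}\le\eta$ on $\mathcal E$. For $p\le p_0$ and $x\in\mathcal O$ we have $r_p(S_ix)<2\eta$, and $B(S_ix,2\eta)$ misses $S_j\mathcal E$ for $j\ne i$. Consequently

$$r_p(S_ix)=\rho_i\,r_{p/w_i}(x),\qquad f_p(S_ix)=w_i\,\rho_i^{-k}f_{p/w_i}(x).\tag{20}$$

Put $Z(t)=\int_{\mathcal O}f_{e^{-t}}\,dx$ for $t>0$, and $Z(t)=0$ otherwise. Define $z$ by

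$$Z(t)=\sum_iw_iZ(t+\log w_i)+z(t).\tag{21}$$

For $t\ge t_0$, (20) shows that $z(t)$ is the integral of $f_{e^{-t}}$ over $\mathcal O\setminus\bigcup_iS_i\mathcal O$. That set is at positive distance from $\mathcal E$, so $z(t)=O(e^{-t})$. Since $e^tZ(t)$ is non-decreasing, $z$ is locally bounded and has at most countably many discontinuities.

(a) By (B5), $Z(t)$ has a finite limit $c$. Iterating (20), the integral of $f_p$ over $S_{i_1}\cdots S_{i_l}\mathcal O$ tends to $c\,w_{i_1}\cdots w_{i_l}$, which is $c$ times the $F$-measure of that set.

For fixed $l$ these sets are disjoint, and $f_p\to0$ uniformly outside their union. Their diameters tend to zero as $l\to\infty$. Hence $f_p\Rightarrow cf$. Theorem 1(c) gives $c=k/d$, and Theorem 3(b) gives the statement for $\hat f$.

(b) Fix $x_0\in\mathcal E$. For each $l$, the compact set of distances from $x_0$ to points of $\mathcal E$ is covered by intervals of total length $(\sum\rho_i)^l\operatorname{diam}\mathcal E$. It is therefore null. So there are $0<s<s'<\eta$ with

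$$F(B(x_0,s))=F(B(x_0,s'))=q\in(0,p_0).$$

Let $\delta=(s'-s)/3$. If $|x-x_0|<\delta$, then $r_q(x)\le s+\delta$, while $r_{q'}(x)\ge s'-\delta$ for every $q'>q$. The non-negative jump $\Delta(t)=Z(t+)-Z(t-)$ is thus positive at $t_1=\log(1/q)>t_0$.

For $t>t_0$ the function $e^tz(t)$ is non-decreasing, so (21) gives

$$\Delta(t)\ge\sum_iw_i\,\Delta(t+\log w_i).$$

Let all $\log w_i$ be multiples of $\lambda>0$. Let $u_j$ be the probability that a random walk from zero, with steps $-\log w_i$ taken with probabilities $w_i$, visits $j\lambda$. Induction gives $\Delta(t_1+j\lambda)\ge u_j\Delta(t_1)$. The steps are bounded, so the walk visits every block of a fixed number of consecutive positive lattice points. Hence $u_j\not\to0$, and $Z$ has no finite limit.

If $\psi=1$ on $\mathcal O$, then $M(e^{-t})=Z(t)+O(e^{-t})$. So $f_p$ has no limit, and Theorem 3(a) gives the statement for $\hat f$. ■

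## 7 Appendix B

### 7.1 Standard results

In (B1) and (B2), $\mu$ and $\nu$ are finite Borel measures on $R^k$.

**(B1) Maximal functions.** Let $G(y)=\sup_r\nu(B(y,r))/\mu(B(y,r))$. Then $\mu\{G>\lambda\}\le C_k\nu(R^k)/\lambda$ (Mattila, 1995, Theorem 2.19). In particular $G^{1/2}$ is $\mu$-integrable. For $g\ge0$, Young's inequality gives $\frac12g\log^+G\le g\log^+g+1+G^{1/2}$. Hence

$$\int g\log^+G\,d\mu<\infty\quad\text{whenever}\quad\int g\log^+g\,d\mu<\infty,$$

and in particular for $g=1$. Taking $\mu=F$ and $\nu$ equal to Lebesgue measure on a large ball shows that $\overline d\le k$ almost everywhere.

We also use the fact that the Hardy–Littlewood maximal function of a density $f$ is locally integrable if $f\log^+f$ is (Stein, 1970, Chapter I).

**(B2) Differentiation.** Let $\theta$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$. Then $|\nu-\theta(y)\mu|(B(y,r))=o(\mu(B(y,r)))$ for $\mu$-almost every $y$. Almost everywhere with respect to the singular part of $\nu$, $\nu(B(y,r))/\mu(B(y,r))\to\infty$ (Ambrosio, Fusco and Pallara, 2000, Section 2.4).

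**(B3) Tangent planes.** Finite $d$-dimensional Hausdorff measure on a countably $d$-rectifiable set satisfies Assumption B(a) almost everywhere, with $\theta=1$ (Ambrosio, Fusco and Pallara, 2000, Theorem 2.83).

**(B4) Self-similar measures.** Under Assumption C the local dimension exists almost everywhere and equals $\sum w_i\log w_i/\sum w_i\log\rho_i$ (Falconer, 1997, Chapter 10).

**(B5) Key renewal theorem.** Suppose that (21) holds with non-lattice weights, and that $Z$ and $z$ are locally bounded and vanish for $t<0$. If $z$ is continuous almost everywhere and $z(t)=O(e^{-t})$, then $z$ is directly Riemann integrable and $Z(t)$ has a finite limit (Feller, 1971, Section XI.1).

### 7.2 Verification of the assumptions

*Mixtures on surfaces.* Consider $dF=\sum_jg_j\,d\mu_j$ as in Section 4.1. On the support of $\mu_j$, the ratio $\mu_j(B(y,r))/r^{d_j}$ is bounded above and away from zero for $r\le1$. Apply (B1) first with $(\mu,\nu,g)=(\mu_j,F,g_j)$ and then with $(F,\mu_j,1)$. This shows that $\Theta$, computed with $d=d_j$, is integrable against $g_j\,d\mu_j$. By (B2) and (B3), Assumption B(a) holds with $d=d_j$ and $\theta\ge g_j>0$ almost everywhere for that measure. Summing over $j$ gives Assumption B.

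*Self-similar distributions.* Assumption A(a) is (B4). Let $\beta=\min_i\log w_i/\log\rho_i$, and let $\eta$ be as in the proof of Theorem 5. For $y\in\mathcal E$ and $r<4\eta$, take the first set $S_{i_1}\cdots S_{i_l}\mathcal E$ containing $y$ for which $4\eta\rho_{i_1}\cdots\rho_{i_l}\le r$. The ball $B(y,r)$ meets no other part of $\mathcal E$. Hence $F(B(y,r))\le w_{i_1}\cdots w_{i_l}\le(r/4\eta)^\beta$, which gives Assumption A(b).
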